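# Support Reduction with a Volume Term: Iteration Bounds from the Entropy and Sparsity of Mixture Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We add a volume term to the criterion in the support reduction algorithm and bound the number of searches for a new support point, assuming that searches and finite-dimensional subproblems are solved exactly. For smooth convex criteria of a mixing distribution, the number of searches needed for accuracy $\varepsilon$ is at most a constant times one plus the metric entropy of the model at scale $\sqrt\varepsilon$. For least squares, and for maximum likelihood with $n$ observations and $\varepsilon\le 1/(8n)$, the worst-case number of searches over a family of submodels is within logarithmic factors of the worst-case number of support points that an $\varepsilon$-optimal solution requires. For maximum likelihood this family includes reweighted submodels, and the kernel need not be smooth or bounded away from zero.

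*Key words:* conditional gradient, convex regression, Lewis weights, metric entropy, non-parametric maximum likelihood, vertex direction method

## 1. Introduction

A non-parametric estimator in a mixture model solves an optimization problem of very high dimension, yet it is often well approximated by a measure with few support points. Vertex direction algorithms exploit this by building the support one point at a time. Each iteration makes a *vertex search*, which minimizes a directional derivative over the parameter set. Groeneboom *et al.* (2008) proved convergence of one such method, the support reduction algorithm, and ended with the expectation that it is efficient when the solution is sparse. This suggests a general question. If a model has good approximate solutions with $s$ support points, can one be found with about $s$ vertex searches?

The general bounds in the literature do not answer this. Conditional gradient methods need $O(1/\varepsilon)$ searches for a smooth criterion (Jaggi, 2013), and for an average log likelihood the general bound has leading term $n/\varepsilon$ (Zhao & Freund, 2023). Cutting plane methods depend logarithmically on $\varepsilon$, but linearly on the dimension (Tarasov *et al.*, 1988; Vaidya, 1996; Lee *et al.*, 2015). Faster rates are known in terms of the conditioning of a polytope (Lacoste-Julien & Jaggi, 2015), under non-degeneracy of the solution (Flinth *et al.*, 2021; Polyanskiy & Sellke, 2025), or for strongly convex sets (Pokutta, 2026). The Lawson–Hanson algorithm, which is support reduction for least squares with the steepest choice of vertex, can take exponentially many steps (Disser & Mosis, 2026).

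The closest results are those of Siegel & Xu (2022) and Li & Siegel (2024), who bound the error of the orthogonal greedy algorithm by entropy numbers. That algorithm fits signed coefficients of unrestricted size, so it does not produce a mixing distribution. Vijaykumar (2022) uses entropy to obtain lower bounds for conditional gradient methods. Polyanskiy & Wu (2020) and Han *et al.* (2026) prove sparsity of the maximum likelihood (ML) estimator itself in Gaussian mixtures.

We answer the question affirmatively, in a worst-case sense and up to logarithmic factors. The steps of support reduction are kept: add a point, minimize over the current support, and drop the points of mass zero. They are applied to the criterion minus a concave *volume term*. After scaling, every added point then improves this modified criterion by at least $1/18$, however ill-conditioned the problem is. This gives three results.

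* For every smooth convex criterion, the number of searches is bounded by a log determinant, and hence by the metric entropy of the model. The constant is absolute and there is no extra logarithmic factor (theorem 1).
* For least squares (LS) over subsets of the parameter set, the worst-case number of searches is within one logarithmic factor of the worst-case number of support points required. The factor disappears when the latter number grows like a power of $1/\varepsilon$ (theorem 2).
* For ML with any compact family of kernel vectors, the corresponding statement holds over reweighted submodels, with a factor $\log^2(1/\varepsilon)$, when $\varepsilon\le1/(8n)$ (theorem 3).

The algorithm is not told the entropy or the sparsity of the model. Throughout, vertex searches and minimizations over a finite support are taken to be exact.

Section 2 describes the algorithm and states the results for smooth criteria. Section 3 treats convex regression and ML estimation. All proofs are in the Appendix. The letters $c,c_1,c_2$ denote absolute constants, and $c$ may change from line to line.

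## 2. Description of the basic algorithm and its iteration count

Let $\mathcal M_+$ be the set of non-zero positive measures with finite support on a set $\Theta$, and let $\mathcal P\subset\mathcal M_+$ consist of the probability measures. The model is a bounded family $(a_\theta)_{\theta\in\Theta}$ in a real Hilbert space. For a finitely supported signed measure $\sigma$, put $x_\sigma=\int a_\theta\,\mathrm d\sigma(\theta)$. Let $K=\{x_\mu:\mu\in\mathcal P\}$, and let $R$ be its diameter. The problem is to minimize a function $\psi$ over $\mathcal P$.

**Assumption A1.** For each $\mu\in\mathcal P$ there is a function $g_\mu$ on $\Theta$, with $\int g_\mu\,\mathrm d\mu=0$, such that
$$0\le\psi(\mu')-\psi(\mu)-\int g_\mu\,\mathrm d\mu'\le\tfrac12\|x_{\mu'}-x_\mu\|^2\qquad\text{for all }\mu'\in\mathcal P .$$

**Assumption A2.** Each $g_\mu$ attains its minimum on $\Theta$.

Thus $g_\mu(\theta)$ is the derivative of $\psi$ at $\mu$ towards the Dirac measure $\delta_\theta$, and a vertex search returns a minimizer of $g_\mu$. By A1,
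$$\Delta(\mu):=\psi(\mu)-\inf\psi\ \le\ \operatorname{gap}(\mu):=-\min_\theta g_\mu(\theta).$$
We call $\mu$ *$\varepsilon$-optimal* if $\Delta(\mu)\le\varepsilon$.

*Remark 1.* A1 holds for $\psi(\mu)=\frac12\|y-x_\mu\|^2$, whether or not $y\in K$. After rescaling the $a_\theta$, it holds for any convex function of $x_\mu$ whose gradient has a known Lipschitz constant, plus any linear function of $\mu$. A problem over positive measures, with a known bound $M$ on the mass of a solution, takes this form if we multiply the $a_\theta$ by $M$ and add a point with $a_\theta=0$.

We now define the volume term. Let $F$ be a finite-dimensional subspace containing the finitely many $a_\theta$ under consideration. Put $b_\theta=(a_\theta,1)\in F\times\mathbb R$, and let $J$ be the orthogonal projection onto $F\times\{0\}$. For a positive definite matrix $C$, write $|b|_C=(b^TCb)^{1/2}$. For $\nu\in\mathcal M_+$, define
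$$\Lambda(\nu)=\min_{C\succ0}\Big\{\tfrac12\operatorname{tr}(JC-J)-\tfrac12\log\det C+\int|b_\theta|_C\,\mathrm d\nu(\theta)\Big\}.\tag{1}$$
Informally, $\Lambda(\nu)$ measures the log volume of the set of fits obtainable by reweighting $\nu$, ignoring directions in which that set is thin.

**Lemma 1.** *The minimum in* (1) *is attained at the unique positive definite solution $C=C_\nu$ of*
$$C^{-1}=J+\int\frac{b_\theta b_\theta^T}{|b_\theta|_C}\,\mathrm d\nu(\theta).\tag{2}$$
*Put $d(\nu)=\int|b_\theta|_{C_\nu}\mathrm d\nu(\theta)$. Neither $\Lambda$ nor $d$ depends on $F$, and the following hold.*

(i) *If $\nu\le\nu'$, then $\Lambda(\nu)\le\Lambda(\nu')$ and $1\le d(\nu)\le d(\nu')$.*

(ii) *Let $C=C_\nu$ and $u_\theta=C^{1/2}b_\theta/|b_\theta|_C$. If $\nu+\sigma\in\mathcal M_+$ and $Z=\int u_\theta u_\theta^T|b_\theta|_C\,\mathrm d\sigma(\theta)$, then*
$$\log\det(I+Z)\le\Lambda(\nu+\sigma)-\Lambda(\nu)\le\operatorname{tr}Z=\int|b_\theta|_C\,\mathrm d\sigma(\theta).$$

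(iii) *$\Lambda$ is concave, and $\Lambda(t\mu)\ge1+\log t$ for $\mu\in\mathcal P$ and $t>0$. Moreover, $\frac{\mathrm d}{\mathrm dt}\Lambda(t\nu)=d(t\nu)/t$, and $d(t\nu)\le t\,d(\nu)$ for $t\ge1$.*

Equation (2) is a regularized form of the equation of Lewis (1978). The use of a volume as a measure of progress follows Tarasov *et al.* (1988) and Vaidya (1996). A regularized volume appears in Lee *et al.* (2015), and a matrix problem resembling (1) in Crammer *et al.* (2008).

**The support reduction algorithm with a volume term** (tolerance $\varepsilon>0$)

*Step 1:* take any $\theta'$, find a minimizer $\theta_0$ of $g_{\delta_{\theta'}}$, and put $\rho=\|a_{\theta_0}-a_{\theta'}\|$. If $\rho^2\le2\varepsilon$, return $\delta_{\theta_0}$. Otherwise set $S=\{\theta_0\}$ and $t=1/\rho$.

*Step 2:* let $\mu$ minimize the convex function $\psi(\mu)-t^{-2}\Lambda(t\mu)$ over the probability measures on $S$. Replace $S$ by $\operatorname{supp}\mu$.

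*Step 3:* find a minimizer $\theta^*$ of $g_\mu$.

*Step 4:* if $t^2\operatorname{gap}(\mu)\ge d(t\mu)$, add $\theta^*$ to $S$ and go to Step 2.

*Step 5:* if $\operatorname{gap}(\mu)\le\varepsilon$, return $\mu$. Otherwise replace $t$ by $4t$ and go to Step 2.

Step 3 is the ordinary vertex search for $\psi$ and does not involve the volume term. Step 2 has $|S|$ variables, and $\Lambda$ depends on the $a_\theta$ only through their inner products. We call the repetition of Steps 2–4 at a fixed $t$ a *stage*. Progress is measured by
$$\Phi_t(\mu)=\Lambda(t\mu)-t^2\Delta(\mu).$$

**Lemma 2.** *Under* A1 *and* A2, *whenever a point is added in Step 4, the following Step 2 increases $\Phi_t$ by at least $1/18$.*

Let $\Sigma_\mu$ be the covariance operator of $a_\theta$ when $\theta$ has distribution $\mu$, and define
$$\Gamma(\varepsilon)=\sup_{\mu\in\mathcal P}\log\det(I+\Sigma_\mu/\varepsilon).$$
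This is the value of a regularized $D$-optimal design problem, and a version of the information gain of Srinivas *et al.* (2010). Let $N(r)$ be the least number of balls of radius $r$ that cover $K$.

**Theorem 1.** *Under* A1 *and* A2, *the algorithm returns an $\varepsilon$-optimal measure after at most $c\{1+\Gamma(\varepsilon)\}$ vertex searches. Moreover,*
$$\Gamma(\varepsilon)\le c\{1+\log N(\sqrt\varepsilon)\}.\tag{3}$$

Clearly $\Gamma(\varepsilon)\le R^2/\varepsilon$, and $\Gamma(\varepsilon)\le p\log\{1+R^2/(p\varepsilon)\}$ if $K$ has dimension $p$. So theorem 1 contains both the conditional gradient rate and the cutting plane rate.

To compare with sparsity, let $s(\varepsilon)$ be the least $s$ with the following property: for every $\mu\in\mathcal P$ there is a $\mu'\in\mathcal P$, carried by at most $s$ points of $\operatorname{supp}\mu$, with $\frac12\|x_{\mu'}-x_\mu\|^2\le\varepsilon$.

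**Theorem 2.** *Under* A1 *and* A2, *for $0<\varepsilon\le R^2$, the number of vertex searches is at most*
$$c\Big\{1+\int_\varepsilon^{R^2}\frac{s(u)}u\,\mathrm du\Big\}\le c\{1+s(\varepsilon)\log(R^2/\varepsilon)\}.\tag{4}$$
*The same bound holds for all LS problems on finite subsets of $\Theta$. For at least one of these problems, every $\varepsilon$-optimal measure has at least $s(\varepsilon)$ support points.*

Hence no method that acquires one support point per iteration can improve on (4), uniformly over these problems, by more than a logarithmic factor. If $s(u)\asymp u^{-\alpha}$ with $\alpha>0$, the integral is $O(s(\varepsilon))$, and only a constant factor can be gained.

## 3. Least squares and maximum likelihood

### Convex regression

Let responses $y_i$ be given at the points $i/n$, $0\le i\le n$, and use the norm $\|f\|^2=(n+1)^{-1}\sum_if(i/n)^2$. Suppose that a bound $B$ on $\max\hat f-\min\hat f$ is known, where $\hat f$ is the piecewise linear convex LS estimator.

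For interior design points $\theta$, put $T_\theta(x)=\min\{x/\theta,(1-x)/(1-\theta)\}$, and put $T_0=0$. The difference between the chord of $\hat f$ and $\hat f$ is a non-negative combination of the $T_\theta$. Integration shows that its coefficients sum to at most $2B$. Thus $\hat f$ is an affine function minus $2B\int T_\theta\,\mathrm d\mu(\theta)$ for some $\mu\in\mathcal P$. With $\Pi$ the projection orthogonal to the affine functions, we take $a_\theta=-2B\,\Pi T_\theta$ and $\psi(\mu)=\frac12\|\Pi y-x_\mu\|^2$.

The convex functions on $[0,1]$ bounded by $B$ have $L_2$ entropy at most $c(B/r)^{1/2}$ at radius $r\le B$ (Dryanov, 2009). Also, $\|f\|^2\le6\int f^2$ when $f$ is linear between design points. By theorem 1, the number of searches is at most
$$c\{1+(B^2/\varepsilon)^{1/4}\},$$
for all $n$ and all responses. The error therefore falls like $k^{-4}$ in the number $k$ of searches, whereas the conditional gradient bound is $k^{-1}$.

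At noise level $\sigma$, the usual statistical accuracy is $\varepsilon=B^{2/5}(\sigma^2/n)^{4/5}$, and the bound becomes $c\{1+(nB^2/\sigma^2)^{1/5}\}$. It decreases as $\sigma/B$ grows. Groeneboom *et al.* (2008, table 1) observed a similar effect of noise on the unmodified algorithm.

### Maximum likelihood in a general mixture model

Let there be $n$ observations, with weights $w_i>0$ that sum to 1. Put $w_*=\min_iw_i$; ordinarily $w_*=1/n$. Let $k_\theta(i)\ge0$ be the likelihood of observation $i$ under $\theta$. We assume that $\{k_\theta:\theta\in\Theta\}\subset\mathbb R^n$ is compact and that the numbers $\max_\theta k_\theta(i)$ are positive and known. Dividing by them does not change the problem, so we take them to be 1. Write
$$f_\mu=\int k_\theta\,\mathrm d\mu(\theta),\qquad L(z)=-\sum_iw_i\log z(i),\qquad G(z)=\max_\theta\sum_iw_i\frac{k_\theta(i)}{z(i)} .$$
The ML estimator minimizes $L(f_\mu)$ over $\mathcal P$. By convexity, $G(f_\mu)\le1+\varepsilon$ implies that $\mu$ is $\varepsilon$-optimal.

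This criterion has unbounded curvature, so we solve a sequence of smooth problems. Start with $z_0=(1,\dots,1)$, with $\kappa=1$, and with any Dirac measure $\bar\mu_0$. Round $r=0,1,\dots$ is as follows.

*Step A:* put $\eta_r=\min\{1,(3/4)^r/w_*\}$. If $\eta_r\le\varepsilon/20$, return $\bar\mu_r$.

*Step B:* run one stage, with $t^2=\kappa/\eta_r$ and initial set $S=\operatorname{supp}\bar\mu_r$, for
$$\psi(\mu)=L\{(z_r+f_\mu)/2\},\qquad a_\theta(i)=\sqrt{w_i}\,k_\theta(i)/z_r(i).\tag{5}$$
Call the result $\mu_r$. If $\operatorname{gap}(\mu_r)>\eta_r$, double $\kappa$ and repeat Step B.

*Step C:* put $z_{r+1}=(z_r+f_{\mu_r})/2$ and $\bar\mu_{r+1}=(2^{r+1}-1)^{-1}\sum_{j\le r}2^j\mu_j$.

A1 holds for (5), with the Euclidean norm, because $w_i/\{z_r(i)+f_\mu(i)\}^2\le w_i/z_r(i)^2$. A2 follows from compactness.

Sparsity is now measured in relative error. Let $\tilde s(\delta)$ be the least $s\ge1$ with the following property. For every $\mu\in\mathcal P$ and every probability vector $W$, there is a non-negative measure $\mu'$, carried by at most $s$ points of $\operatorname{supp}\mu$, with
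$$\sum_iW_i\Big\{\frac{f_{\mu'}(i)-f_\mu(i)}{f_\mu(i)+\delta}\Big\}^2\le8\delta .\tag{6}$$
By Carathéodory's theorem, $\tilde s(\delta)$ is at most the rank of the family $(k_\theta)$, and so at most $n$.

Let $\mathcal F$ be the family of ML problems obtained from the given one by

* restricting $\Theta$ to a finite subset,
* multiplying each $k_\theta$ by its own positive constant, and
* keeping a subset of the observations, with new weights that are all at least $1/(2n)$.

Problems whose likelihood vanishes identically are excluded. Let $\bar s(\varepsilon)$ be the least $s$ such that every problem in $\mathcal F$ has an $\varepsilon$-optimal solution with at most $s$ support points.

**Theorem 3.** *Let the kernel be compact and normalized as above.*

(a) *Let $0<\varepsilon\le1$ and $\delta=\min(\varepsilon,w_*)$. Steps A–C return a measure $\mu\in\mathcal P$ with $G(f_\mu)\le1+\varepsilon$ after at most $c\,\tilde s(\delta)\log^2(2/\delta)$ vertex searches.*

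(b) *Let $0<\varepsilon\le1/(8n)$. For every problem in $\mathcal F$, the algorithm finds an $\varepsilon$-optimal solution with at most $c\,\bar s(\varepsilon)\log^2(1/\varepsilon)$ vertex searches.*

By the definition of $\bar s$, any method must collect $\bar s(\varepsilon)$ support points on some problem in $\mathcal F$. So (b) is optimal up to the logarithmic factor, for each kernel, among methods that add one point at a time. We give three applications of (a).

### Gaussian deconvolution

Let $k_\theta(i)=\exp(-\|X_i-\theta\|^2/2)$, with the data in the ball of radius $M$ about the origin in $\mathbb R^p$. We may take $\Theta$ to be this ball, since projecting $\theta$ onto it does not decrease any $k_\theta(i)$.

By Carathéodory's theorem, the moments of $e^{-\|\theta\|^2/2}\mathrm d\mu(\theta)$ up to degree $m$ can be matched on $\binom{m+p}p$ points of $\operatorname{supp}\mu$. Taylor expansion of $e^{X_i^T\theta}$ bounds the resulting relative error in $f_\mu(i)$ by $2e^{2M^2}M^{2m+2}/(m+1)!$. This is at most $\sqrt\delta$ for some $m\le c\{M^2+\log(2/\delta)\}$. With equal weights and fixed $p$, the number of searches is therefore
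$$O\big[\{M^2+\log(2n/\varepsilon)\}^p\log^2(2n/\varepsilon)\big]$$
for every data set. No separation or non-degeneracy of the support points is needed.

### Current status data with competing risks

Here $\theta$ consists of a failure time and one of $m$ causes. Each $f_\mu(i)$ is either the value of a subdistribution function or a survival probability.

For a given cause, let $P_1<\dots<P_\ell$ be the cumulative masses at its ordered support points. Split these points into $O\{\delta^{-1/2}\log(2m/\delta)\}$ runs, on each of which $P_j+\delta/m$ and $P_\ell-P_j+\delta/m$ vary by a factor of at most $1+\sqrt\delta$. Moving the mass of each run to its first point gives (6). For equal weights, fixed $m$ and $\varepsilon=1/n$, it follows that $O(n^{1/2}\log^3n)$ searches bring the total log likelihood within 1 of its maximum.

### The Aspect problem

Consider a Bell-type experiment with $\alpha$ players, $\beta$ settings and $\gamma$ outcomes, as in Groeneboom *et al.* (2008). The kernel is an incidence matrix with $\gamma^{\alpha\beta}$ columns. It is the $\alpha$-fold Kronecker power of a matrix of rank $\beta(\gamma-1)+1$. After deleting the outcomes of frequency zero, at most $c\{\beta(\gamma-1)+1\}^\alpha\log^2(2/\delta)$ searches are needed. This bound is of cutting plane type, and it does not require the optimal mixing distribution to be unique.

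## 4. Discussion

With the volume term included, the number of iterations of support reduction is controlled by how well the model can be approximated by sparse mixtures. For smooth criteria it is also controlled by the metric entropy, the quantity that governs statistical rates of convergence.

The results have several limitations. They count vertex searches, and a single search can be a hard problem. They concern the modified algorithm, whose Step 2 costs more than solving a linear system. The sparsity that enters is a worst case over submodels, and may exceed the sparsity of the solution for a particular data set. Theorem 3 gives no saving for tolerances larger than $w_*$. Finally, the constants in the proofs are large, and we have made no numerical comparisons.

## References

Bourgain, J. & Tzafriri, L. (1987). Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**, 137–224.

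Cohen, M. B. & Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM Symp. Theory of Computing*, 183–192.

Crammer, K., Dredze, M. & Pereira, F. (2008). Exact convex confidence-weighted learning. *Adv. Neural Inf. Process. Syst.* **21**.

Disser, Y. & Mosis, N. (2026). Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

Dryanov, D. (2009). Kolmogorov entropy for classes of convex functions. *Constr. Approx.* **30**, 137–153.

Flinth, A., de Gournay, F. & Weiss, P. (2021). On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.* **190**, 221–257.

Groeneboom, P., Jongbloed, G. & Wellner, J. A. (2008). The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.* **35**, 385–399.

Han, Y., Shen, Y. & Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

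Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proc. 30th Int. Conf. Machine Learning*, 427–435.

Lacoste-Julien, S. & Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *Adv. Neural Inf. Process. Syst.* **28**.

Lee, Y. T., Sidford, A. & Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. 56th IEEE Symp. Foundations of Computer Science*, 1049–1065.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207–212.

Li, Y. & Siegel, J. W. (2024). Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.* **34**; arXiv:2304.13332.

Pokutta, S. (2026). The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

Polyanskiy, Y. & Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

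Polyanskiy, Y. & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145–147.

Siegel, J. W. & Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory* **68**, 3354–3361.

Srinivas, N., Krause, A., Kakade, S. & Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *Proc. 27th Int. Conf. Machine Learning*.

Tarasov, S. P., Khachiyan, L. G. & Erlikh, I. I. (1988). The method of inscribed ellipsoids. *Soviet Math. Dokl.* **37**, 226–230.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **73**, 291–341.

Vijaykumar, S. (2022). Frank Wolfe meets metric entropy. arXiv:2205.08634.

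Zhao, R. & Freund, R. M. (2023). Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Program.* **199**, 123–163.

## Appendix

### Proof of lemma 1

For $\theta\in\operatorname{supp}\nu$, the matrix $J+b_\theta b_\theta^T$ is positive definite. So $\operatorname{tr}C$ is bounded by a multiple of $\operatorname{tr}(JC)+|b_\theta|_C^2$. It follows that the expression in (1) tends to infinity as $\operatorname{tr}C\to\infty$, and also as $C$ approaches a singular matrix. A minimizer therefore exists, and differentiation gives (2).

We next use the comparison argument of Cohen & Peng (2015). Let $C$ and $C'$ solve (2) for measures $\nu\le\nu'$, and let $\lambda>0$ be minimal with $C'\preceq\lambda^2C$. If $\lambda>1$, then $|b|_{C'}\le\lambda|b|_C$ and (2) give $C'^{-1}\succeq\lambda^{-1}C^{-1}$. This means $C'\preceq\lambda C$, contradicting minimality. Hence $C'\preceq C$. Taking $\nu'=\nu$ gives uniqueness. If $F$ is enlarged, then $C_\nu$ extended by the identity solves (2) and gives the same values of $\Lambda$ and $d$.

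By (2), $d(\nu)=\operatorname{tr}(I-JC_\nu)$, so $d$ is monotone. Monotonicity and concavity of $\Lambda$ are clear from (1). For $\nu=t\delta_\theta$, put $C^{-1}=J+t^2b_\theta b_\theta^T$. Then $Cb_\theta=(0,t^{-2})$, so $|b_\theta|_C=1/t$ and $C$ solves (2). Also $\det C=t^{-2}$. Hence $d(t\delta_\theta)=1$ and $\Lambda(t\delta_\theta)=1+\log t$. This proves (i) and, by concavity, the first sentence of (iii).

The upper bound in (ii) follows by using $C=C_\nu$ in (1) for $\nu+\sigma$. For the lower bound, put $Q=C^{1/2}JC^{1/2}$, so that (2) reads
$$Q+\int u_\theta u_\theta^T|b_\theta|_C\,\mathrm d\nu(\theta)=I.\tag{7}$$
With $\nu+\sigma$ in place of $\nu$, the left side equals $I+Z$, which is therefore positive definite. Write an arbitrary $C'\succ0$ as $C^{1/2}X^2C^{1/2}$ with $X\succ0$. Then
$$|b_\theta|_{C'}=|b_\theta|_C\|Xu_\theta\|\ge|b_\theta|_C\,u_\theta^TXu_\theta,\qquad\operatorname{tr}(JC')=\operatorname{tr}(QX^2)\ge\operatorname{tr}\{Q(2X-I)\},$$
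with equality at $X=I$. So the expression in (1), for $\nu+\sigma$ and $C'$, is at least
$$\Lambda(\nu)+\operatorname{tr}\{X(I+Z)-I\}-\log\det X .$$
The minimum over $X$ is $\Lambda(\nu)+\log\det(I+Z)$. This proves (ii).

By (ii), $\Lambda$ is continuous and differentiable in the masses, with derivative $|b_\theta|_{C_\nu}$. Hence $t\mapsto\Lambda(t\nu)$ has derivative $d(t\nu)/t$. By concavity this derivative is non-increasing, which completes (iii). ∎

### Proof of lemma 2

Let $\nu=t\mu$ and $C=C_\nu$, and write $b_*,u_*$ for $b_{\theta^*},u_{\theta^*}$. The derivative of $\Phi_t$ at $\mu$ towards $\delta_\theta$ is
$$D(\theta)=t|b_\theta|_C-d(\nu)-t^2g_\mu(\theta).$$
By Step 2, $D=0$ on $\operatorname{supp}\mu$. By the test in Step 4, $D(\theta^*)\ge t|b_*|_C$.

Define $h(\theta)=u_\theta^Tu_*\in[-1,1]$ and the signed measure
$$\sigma=\delta_{\theta^*}/|b_*|_C-h\nu .$$
By (7),
$$\int b_\theta\,\mathrm d\sigma(\theta)=C^{-1/2}\{u_*-(I-Q)u_*\}=JC^{1/2}u_* .$$
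Thus $\sigma$ has total mass zero, and $\|x_\sigma\|^2=u_*^TQu_*\le1$. In particular, $\mu'=\mu+\alpha\sigma/t$ is a probability measure on $S\cup\{\theta^*\}$ for $0\le\alpha\le1$.

The matrix associated with $\sigma$ in lemma 1(ii) is $Z=u_*u_*^T-Y$, where $Y=\int h\,u_\theta u_\theta^T|b_\theta|_C\,\mathrm d\nu$. Let $\|\cdot\|_2$ denote the Frobenius norm. By the Cauchy–Schwarz inequality and (7),
$$\|Y\|_2^2=\int h\,u_\theta^TYu_\theta\,|b_\theta|_C\,\mathrm d\nu\le\Big(\int h^2|b_\theta|_C\,\mathrm d\nu\Big)^{1/2}\Big(\int\|Yu_\theta\|^2|b_\theta|_C\,\mathrm d\nu\Big)^{1/2}\le\|Y\|_2 .$$
So $\|Z\|_2\le2$. Take $\alpha=1/9$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, lemma 1(ii) and A1 give
$$\Lambda(t\mu')-\Lambda(t\mu)\ge\alpha\int|b_\theta|_C\,\mathrm d\sigma-4\alpha^2,\qquad t^2\{\psi(\mu')-\psi(\mu)\}\le\alpha t\int g_\mu\,\mathrm d\sigma+\tfrac12\alpha^2 .$$
Subtracting, and using $\sigma(\Theta)=0$, we get
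$$\Phi_t(\mu')-\Phi_t(\mu)\ge\frac\alpha t\int D\,\mathrm d\sigma-\frac92\alpha^2\ge\alpha-\frac92\alpha^2=\frac1{18}.$$
Step 2 maximizes $\Phi_t$ over a set containing $\mu'$. ∎

### Proof of theorem 1

We first bound $\Lambda$. Let $t,u>0$ and $\mu\in\mathcal P$. Insert $t|b|_C\le t^2u/2+|b|_C^2/(2u)$ in (1) and minimize over $C$. This gives
$$2\Lambda(t\mu)\le t^2u+1+\log\det\Big(J+u^{-1}\!\int b_\theta b_\theta^T\mathrm d\mu\Big)\le t^2u+1-\log u+\Gamma(u),\tag{8}$$
because, by a Schur complement, the determinant equals $u^{-1}\det(I+\Sigma_\mu/u)$. By (8) and lemma 2, every stage ends. Concavity of the logarithm also gives
$$\Gamma(u)\le M\,\Gamma(Mu)\qquad(M\ge1).\tag{9}$$

By A1, $\psi(\delta_{\theta_0})\le\psi(\delta_{\theta'})-\operatorname{gap}(\delta_{\theta'})+\rho^2/2\le\inf\psi+\rho^2/2$. This justifies stopping in Step 1. Suppose now that $\rho^2>2\varepsilon$, and ignore the stopping test in Step 5. Stage $j\ge0$ uses $t_j=4^j/\rho$. Let $\mu_j$ be its last iterate and put $d_j=d(t_j\mu_j)\ge1$. Then
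$$t_j^2\Delta(\mu_j)\le t_j^2\operatorname{gap}(\mu_j)<d_j.\tag{10}$$

Initially $\Phi_{t_0}\ge\frac12+\log t_0$. By (10) and the monotonicity of $\Lambda$, passing from $t_j$ to $t_{j+1}$ lowers $\Phi$ by at most $15d_j$. Hence the number $A$ of points added in stages $0,\dots,l$ satisfies
$$A/18\le\Lambda(t_l\mu_l)-\log t_0-\tfrac12+15\sum_{j<l}d_j.\tag{11}$$

To bound all these terms at once, define $\nu_{-1}=0$ and $\nu_j=2(\nu_{j-1}+t_j\mu_j)$. By induction, $\nu_j$ has mass at most $4t_j$. Parts (i) and (iii) of lemma 1 give $\Lambda(2\nu)\ge\Lambda(\nu)+d(\nu)\log2$. Therefore $\Lambda(\nu_0)\ge\log t_0+d_0\log2$, and $\Lambda(\nu_j)\ge\Lambda(\nu_{j-1})+d_j\log2$ for $j\ge1$. With $X=\Lambda(\nu_l)-\log t_0$, we obtain
$$\sum_{j\le l}d_j\le X/\log2,\qquad\Lambda(t_l\mu_l)-\log t_0\le X .$$
By (11), the number of searches up to the end of stage $l$ is $A+l+2\le410X$.

Put $u=\varepsilon/13$. The uniform measure on $\{\theta',\theta_0\}$ shows that $\log(\rho^2/u)\le\log4+\Gamma(u)$. So (8), applied to $\nu_l$, gives
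$$X\le8t_l^2u+2+\Gamma(u).$$
Let $l$ be the first index with $t_l^2u\ge2+\Gamma(u)$. Then $l\ge1$, so $t_l^2u<16\{2+\Gamma(u)\}$. Consequently $X\le9t_l^2u$ and $X\le129\{2+\Gamma(u)\}$. By (10), $\operatorname{gap}(\mu_l)\le9u/\log2<\varepsilon$. The algorithm therefore stops by the end of stage $l$, and (9) gives the bound $c\{1+\Gamma(\varepsilon)\}$.

For (3), fix $\mu\in\mathcal P$. Let $V_j$ be the largest $j$-dimensional volume of a parallelepiped spanned by $j$ vectors $a_\theta-x_\mu$ with $\theta\in\operatorname{supp}\mu$, and put $V_0=1$. By the Cauchy–Binet formula, for all $u>0$,
$$\det(I+\Sigma_\mu/u)\le\sum_{j\ge0}\frac{V_j^2}{j!\,u^j}.\tag{12}$$
We now compare volumes as in Li & Siegel (2024). The set $K$ contains a $j$-simplex of volume $V_j/j!$, and the unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence
$$V_j/j!\le N(\sqrt\varepsilon)\,(2\pi e\varepsilon/j)^{j/2},\qquad\text{so that}\qquad V_j^2/j!\le N(\sqrt\varepsilon)^2(18\varepsilon)^j .$$
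By (12), $\Gamma(36\varepsilon)\le\log\{2N(\sqrt\varepsilon)^2\}$. Now apply (9). ∎

The next lemma uses an argument of Bourgain & Tzafriri (1987).

**Lemma 3.** *Suppose that each of $v_1,\dots,v_m$ has distance at least $h>0$ from the span of the others. Then there is a set $T\subset\{1,\dots,m\}$ with $|T|\ge m/2$ such that, for all real $\xi_l$,*
$$\Big\|\sum_{l\in T}\xi_lv_l\Big\|\ge\frac h{\sqrt{2m}}\sum_{l\in T}|\xi_l| .$$

*Proof.* There are vectors $v_l^*$ of norm at most $1/h$ with $\langle v_l^*,v_j\rangle=1_{\{l=j\}}$. By Markov's inequality, more than $2^{m-1}$ sign vectors $e$ satisfy $\|\sum_le_lv_l^*\|^2\le2m/h^2$.

The lemma of Sauer (1972) states that a family of more than $\sum_{i<k}\binom mi$ sign vectors takes all sign patterns on some set of $k$ coordinates. Apply it with $k=\lceil m/2\rceil$ to obtain $T$. Choose $e$ in the family to match the signs of the $\xi_l$ on $T$, and take the inner product of $\sum_{l\in T}\xi_lv_l$ with $\sum_le_lv_l^*$. ∎

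### Proof of theorem 2

Fix $\mu$ and use the notation of (12). For $j\ge1$ with $V_j>0$, put $h_j=V_j/V_{j-1}$ and $\tau_j=h_j^2/(4j)$. In a $j$-tuple attaining $V_j$, each vector has distance at least $h_j$ from the span of the others. In particular, $\tau_j\le R^2$.

Apply lemma 3 to this tuple, and let $\mu_T$ be uniform on the resulting points. A probability measure $\mu'$ on at most half of these points is at $\ell_1$ distance at least 1 from $\mu_T$. So $\frac12\|x_{\mu'}-x_{\mu_T}\|^2\ge\tau_j$. Therefore $u<\tau_j$ implies $j\le4s(u)$.

Since $V_j^2/j!=\prod_{l\le j}4\tau_l$, (12) gives
$$\det\{I+\Sigma_\mu/(8\varepsilon)\}\le\sum_j2^{-j}\prod_{l\le j}\frac{\tau_l}\varepsilon\le2\prod_l\max(1,\tau_l/\varepsilon).$$
The logarithm of the last product is
$$\int_\varepsilon^{R^2}\#\{l:\tau_l>u\}\frac{\mathrm du}u\le4\int_\varepsilon^{R^2}s(u)\frac{\mathrm du}u .$$
Now (4) follows from (9) and theorem 1. Restricting $\Theta$ cannot increase $\Gamma$, so (4) also holds on subsets.

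Finally, by the minimality of $s(\varepsilon)$, some $\mu\in\mathcal P$ requires $s(\varepsilon)$ points in its definition. The LS problem on $\operatorname{supp}\mu$ with $y=x_\mu$ proves the last assertion. ∎

The following lemma links $d$ to sparsity in relative error.

**Lemma 4.** *Let $0<\delta\le w_*$, let $z(i)\ge w_i/4$ for all $i$, and let $a_\theta(i)=\sqrt{w_i}\,k_\theta(i)/z(i)$. Put $s=\tilde s(\delta)$. Then, for all $\mu\in\mathcal P$ and $t>0$,*
$$d(t\mu)\le c\big[s+t\{s\delta(1+\|x_\mu\|^2)\}^{1/2}\big].$$

*Proof.* Put $\zeta=t\{\delta(1+\|x_\mu\|^2)\}^{1/2}$. It suffices to prove, for all $t$, that
$$d(t\mu)\le c(s+\zeta^2).\tag{13}$$
Indeed, with $M=\max(1,\zeta/\sqrt s)$, lemma 1(iii) then gives
$$d(t\mu)\le M\,d(t\mu/M)\le cM(s+\zeta^2/M^2)\le2c(s+\zeta\sqrt s).$$

Take $F=\mathbb R^n$, $\nu=t\mu$, $C=C_\nu$ and $d=d(\nu)$. We may assume that $d\ge32$, and we put $m=\lfloor d/16\rfloor$. Draw $\theta_1,\dots,\theta_m$ independently from the probability measure $d^{-1}|b_\theta|_C\,\mathrm d\nu(\theta)$. Put
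$$u_l=u_{\theta_l},\qquad v_l=a_{\theta_l}/|b_{\theta_l}|_C,\qquad\lambda_0=\sum_l\delta_{\theta_l}/|b_{\theta_l}|_C .$$

We first show that many of the $v_l$ are far from the span of the others. Let $U_l$ be spanned by $C^{1/2}(0,1)$ and the $u_j$ with $j\ne l$. It has dimension at most $m$ and is independent of $u_l$. By (7), $\mathbb E\,u_lu_l^T\preceq I/d$. So the squared norm of the projection of $u_l$ onto $U_l$ has mean at most $1/16$. Call $l$ *good* if this squared norm is at most $1/2$. Each index fails to be good with probability at most $1/8$. Hence, with probability at least $3/4$, at least $m/2$ indices are good.

Let $l$ be good, and let $y$ be $v_l$ minus a linear combination of the other $v_j$. Then $C^{1/2}(y,0)\in u_l+U_l$. Since $\|C^{1/2}J\|\le1$ by (7), we get $\|y\|^2\ge1/2$.

Next we bound $\lambda_0$, which has mean $(m/d)\nu$. Put
$$q_i=\int\frac{a_\theta(i)^2}{|b_\theta|_C}\,\mathrm d\nu(\theta)=(C^{-1})_{ii}-1 .$$
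By the Cauchy–Schwarz inequality, $0\le a_\theta(i)\le(1+q_i)^{1/2}|b_\theta|_C$. So $q_i\le(1+q_i)^{1/2}x_\nu(i)$, which implies $q_i\le1+x_\nu(i)^2$. Therefore
$$\mathbb E\|x_{\lambda_0}\|^2\le\|x_\nu\|^2+\frac md\sum_iq_i\le n+2t^2\|x_\mu\|^2 .$$
By Markov's inequality, there is an outcome with at least $m/2$ good indices, with $\lambda_0(\Theta)\le4t$, and with $\|x_{\lambda_0}\|^2\le4n+8t^2\|x_\mu\|^2$. Fix such an outcome.

Lemma 3, applied to the good vectors, gives a set $T$ with $|T|\ge m/4$ and
$$\Big\|\sum_{l\in T}\xi_lv_l\Big\|\ge\frac1{2\sqrt m}\sum_{l\in T}|\xi_l| .\tag{14}$$
The points $\theta_l$, $l\in T$, are distinct. Let $\lambda=\sum_{l\in T}\delta_{\theta_l}/|b_{\theta_l}|_C$, and put
$$Y_i=\sqrt{w_i}\,\{f_\lambda(i)+\delta\lambda(\Theta)\}/z(i).$$
The $a_\theta$ have non-negative coordinates and $\delta/z(i)\le4$. Hence $\|Y\|\le\|x_{\lambda_0}\|+16t$. As $\delta n\le1$, this gives $\delta\|Y\|^2\le c(1+\zeta^2)$.

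Apply (6) to $\lambda/\lambda(\Theta)$ with $W_i=Y_i^2/\|Y\|^2$, and rescale. We obtain a measure $\lambda'$ on at most $s$ points of $\operatorname{supp}\lambda$ with $\|x_\lambda-x_{\lambda'}\|^2\le8\delta\|Y\|^2$. If $s\ge m/8$, then (13) holds. Otherwise at least $m/8$ of the coefficients in $x_\lambda-x_{\lambda'}=\sum_{l\in T}\xi_lv_l$ equal 1. Then (14) gives $m/256\le8\delta\|Y\|^2$, and (13) holds again. ∎

### Proof of theorem 3

*The outer iteration.* Every stage ends, by (8) and lemma 2. We show below that Step B is repeated only finitely often; for now, consider any round that is reached.

Let $\hat f$ be the ML fit. It exists by compactness and satisfies $G(\hat f)=1$. The normalization of the kernel implies $w_i/z(i)\le G(z)$ for every positive vector $z$. By Step C,
$$z_r=2^{-r}z_0+(1-2^{-r})f_{\bar\mu_r}.\tag{15}$$

Put $e_r=L(z_r)-L(\hat f)$, so that $e_0\le0$. In round $r$, convexity gives $\inf\psi\le\{L(z_r)+L(\hat f)\}/2$, and hence $e_{r+1}\le e_r/2+\eta_r$. Since $\eta_{r+1}\ge3\eta_r/4$, induction gives $e_r\le4\eta_r$. In the other direction, (15) gives
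$$e_r\ge1-\sum_iw_i\,z_r(i)/\hat f(i)\ge-n2^{-r}.$$
So $e_r\ge-\eta_r$ whenever $\eta_r<1$.

The inequality $\operatorname{gap}(\mu_r)\le\eta_r$ can be written as
$$G(z_{r+1})\le2-\sum_iw_i\frac{z_r(i)}{z_{r+1}(i)}+2\eta_r .$$
The right side is at most 4. Since $1-y\le-\log y$, it is also at most $1+e_r-e_{r+1}+2\eta_r$. Together with $G(z_0)\le1$, these bounds give
$$G(z_r)\le\min(4,1+9\eta_r).\tag{16}$$
In particular $z_r(i)\ge w_i/4$, so $2^{-r}/z_r(i)\le\min(1,4\eta_r)$. By (15),
$$f_{\bar\mu_r}\ge\{1-\min(1,4\eta_r)\}z_r.\tag{17}$$
On termination, (16) and (17) give $G(f_{\bar\mu_r})\le(1+9\eta_r)/(1-4\eta_r)\le1+\varepsilon$.

*Bounds within a round.* Fix a round in which Step B is run. Write $\eta=\eta_r$, so that $\eta>\delta/20$, and let $\psi$ and $\Delta$ refer to (5). For $\mu\in\mathcal P$, put $y_i=f_\mu(i)/z_r(i)$. Let
$$\phi(y)=(y-1)/2-\log\{(1+y)/2\}\ge0 .$$
By (16) and (17) respectively,
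$$\psi(\mu)-L(z_r)\ge\sum_iw_i\phi(y_i)-\tfrac92\eta,\qquad\psi(\bar\mu_r)-L(z_r)\le4\eta .$$
Consequently
$$\Delta(\bar\mu_r)\le9\eta,\qquad\sum_iw_i\phi(y_i)\le\Delta(\mu)+9\eta.\tag{18}$$

Now $\sum_iw_iy_i\le4$, so $y_i\le4/w_*$. Also, $y\le5\phi(y)$ for $y\ge7$. Hence
$$\|x_\mu\|^2=\sum_iw_iy_i^2\le28+20\{\Delta(\mu)+9\eta\}/w_* ,$$
and so $\delta(1+\|x_\mu\|^2)\le c\{\Delta(\mu)+\eta\}$. With $s=\tilde s(\delta)$, lemma 4 gives, for all $\mu\in\mathcal P$ and $u>0$,
$$d(u\mu)\le c_1\big[s+u\{s(\Delta(\mu)+\eta)\}^{1/2}\big].\tag{19}$$

*The number of stages.* At the end of a stage, $d=d(t\mu)$ satisfies $t^2\Delta(\mu)\le t^2\operatorname{gap}(\mu)<d$. Since $t^2\eta=\kappa$, (19) gives
$$d\le c_1s+c_1\{s(d+\kappa)\}^{1/2}\le(c_1+c_1^2)s+(d+\kappa)/4 .$$
Thus $d\le c_2s+\kappa/3$, where we may take $c_2\ge1$. If $\kappa\ge2c_2s$, then $d\le\kappa$ and $\operatorname{gap}(\mu)<\eta$, so $\kappa$ is not doubled. Hence $\kappa\le4c_2s$ throughout.

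Since $s\le n\le1/\delta$, there are at most $c\log(2/\delta)$ doublings in total. There are also at most $c\log(2/\delta)$ rounds.

*The length of a stage.* Here $t\ge1$. By lemma 1(iii) and (18), the first iterate of the stage satisfies $\Phi_t\ge\Phi_t(\bar\mu_r)\ge-9\kappa$.

For an upper bound, put $t_*=\sqrt{w_*}\le1$. By (16), $\|a_\theta\|^2\le16/w_*$. Using $C=\operatorname{diag}(I,t_*^{-2})$ in (1), we find that $\Lambda(t_*\mu)\le5$ for all $\mu\in\mathcal P$. By lemma 1(iii) and (19),
$$\Lambda(t\mu)\le5+\int_{t_*}^td(u\mu)\frac{\mathrm du}u\le5+c_1s\log(t/t_*)+c_1\big[s\{t^2\Delta(\mu)+\kappa\}\big]^{1/2}.$$
The last term is at most $t^2\Delta(\mu)+\kappa+c_1^2s$. Moreover, $t^2/t_*^2=\kappa/(\eta w_*)\le c\delta^{-3}$. So $\Phi_t\le cs\log(2/\delta)$ on $\mathcal P$. By lemma 2, each stage makes at most $cs\log(2/\delta)$ searches. This proves (a).

*Part (b).* Every problem in $\mathcal F$ has smallest weight at least $\varepsilon$. By (a), it suffices to show that its kernel satisfies $\tilde s(\varepsilon)\le\bar s(\varepsilon)$.

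Let $\mu$ and $W$ be as in (6), for this kernel, and put $\mathcal I=\{i:f_\mu(i)>0\}$. The case $\mathcal I=\emptyset$ is trivial. Otherwise, choose a probability vector $W'$ on $\mathcal I$ with $W_i'\ge W_i/2+1/(2n)$. For $\theta\in\operatorname{supp}\mu$ with $k_\theta\ne0$, put
$$\pi_\theta=\sum_{i\in\mathcal I}W_i'\,k_\theta(i)/f_\mu(i)>0 .$$
The problem with components $k_\theta/\pi_\theta$ and weights $W'$ belongs to $\mathcal F$, up to the irrelevant normalization of each observation.

In this problem the probability measure $\pi_\theta\,\mathrm d\mu(\theta)$ has fit $f_\mu$. Every fit $f$ satisfies $\sum_iW_i'y_i=1$, where $y_i=f(i)/f_\mu(i)$. So $f_\mu$ is optimal, and the excess of the criterion at $f$ is $\sum_iW_i'(y_i-1-\log y_i)$.

Choose a fit with at most $\bar s(\varepsilon)$ support points and excess at most $\varepsilon$. Then $y_i-1-\log y_i\le2n\varepsilon\le1/4$, which forces $y_i\le2$. On $(0,2]$ we have $y-1-\log y\ge(y-1)^2/4$. Therefore
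$$\sum_{i\in\mathcal I}W_i(y_i-1)^2\le8\varepsilon .$$
Both fits vanish outside $\mathcal I$, so (6) holds with $\delta=\varepsilon$. ∎
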